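# When Does One Shuffle Help? Worst-Case Training Error of Cyclic Dual Ascent for Structured and Linear SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The note [1] claims that $m$ cyclic passes of multi-sample dual ascent over $n$ examples give the averaged iterate training error $O(\log(mn)/(mn))$, for structured and linear SVMs alike. We study this algorithm without its rescaling step, which is inactive for exact updates. We construct a structured SVM with at most $2^n$ labels whose error is $\Omega(\log m/m)$ for every fixed order and every number of samples per update, once $n$ is large and $m\ge n^2$. This matches the guarantee for arbitrary orders. Exponentially many labels are necessary: with $K$ labels, one random shuffle multiplies that guarantee by $O((\log(nK)/n)^{1/8})$. For bounded $K$ and $m\ge n^2$, the worst-case expected error after one shuffle is $1/(m\sqrt n)$, up to powers of $\log(mn)$. Errors are in units of $R^2/\lambda$, and the lower bounds hold for $\lambda\ge R^2/n$.

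## 1. Cyclic Multi-Sample Updates

This section defines the class of algorithms and describes two training sets on which all of them are slow.

### 1.1. Notation and Review

There are $n\ge2$ examples $(X_i,Y_i)$ with $K\ge2$ labels each; labels may be repeated to reach $K$. Features satisfy $\|\Psi\|\le R$, costs $\Delta\in[0,1]$ vanish at the true label, and the regularizer is $\frac\lambda2\|w\|^2$.

Put $x_{iY}=(\Psi(X_i,Y_i)-\Psi(X_i,Y))/R'$. Measure weights in units of $R'/\lambda$ and losses in units of $R'^2/\lambda$. Except in the two examples below we take $R'=2R$, so $\|x_{iY}\|\le1$. Let $A_i$ have rows $x_{iY}$ and let $\Delta_i$ be the vector of costs. The objective becomes

$$P(w)=\frac1n\sum_if_i(w),\qquad f_i(w)=\tfrac12\|w\|^2+\max_Y(\Delta_i-A_iw)_Y,$$

with minimizer $w^*$ and minimum $P^*$.

Fix an order $\pi$ and let $T=mn$. Step $t=jn+r$, with $1\le r\le n$, belongs to pass $j\ge0$ and visits $i_t=\pi(r)$. It chooses a probability vector $\alpha_t$ on the labels and sets

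$$\Theta_t=\Theta_{t-1}+A_{i_t}^\top\alpha_t,\qquad w^t=\Theta_t/t,\qquad \Theta_0=w^0=0.$$

The dual objective is $D_t=\sum_{s\le t}\langle\alpha_s,\Delta_{i_s}\rangle-\|\Theta_t\|^2/(2t)$.

We call an update rule **admissible** if it does not look at future examples and makes $D_t$ at least as large as the subgradient step would. That step puts all weight on a label attaining the maximum in $f_{i_t}(w^{t-1})$. This is the property used in [1, Lemma 2.2]. It covers the exact and approximate multi-sample updates, with any number of samples, and Pegasos [3].

We write

$$g_t=t\Delta_{i_t}-A_{i_t}\Theta_t,\qquad \theta_t=t(w^t-w^*),\qquad \Gamma(\alpha,g)=\max_Yg_Y-\langle\alpha,g\rangle.$$

The gap $\Gamma$ is nonnegative, subadditive in $g$, and at most $2\|g\|_\infty$. Adding a constant to all entries of $g$ does not change it. The letters $c,C$ denote positive absolute constants.

We omit the step of [1] that rescales $w^t$ into the ball of radius $1/\sqrt\lambda$. That step is never executed if $\lambda\ge4R^2$. It is also never executed if $D_t$ is maximized exactly over the sampled labels. In that case $\langle\alpha_t,g_t\rangle\ge0$, so $\|\Theta_t\|^2\le\|\Theta_t\|\|\Theta_{t-1}\|+t\max\Delta$, and induction gives $\|w^t\|^2\le\max\Delta$.

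### 1.2. A Structured SVM That Is Slow in Every Order

Let $q\le n$ be odd. Form $\lfloor n/q\rfloor$ groups of $q$ examples and give the remaining examples zero features. Each group $Q$ has its own orthonormal vectors $e_j$ and $e_{ij}=e_{ji}$, for distinct $i,j\in Q$. Example $i\in Q$ has one wrong label for each $s\in\{\pm1\}^{Q\setminus\{i\}}$, with

$$x_{i,s}=e_i-\frac1q\sum_{j\in Q}e_j-\frac1{\sqrt q}\sum_{j\ne i}s_j(e_j+e_{ij}).$$

These vectors have norm at most 3, so we take $R'=R/3$ and $\Psi(X_i,Y_i)=0$. We use the 0/1 loss, whose normalized value is $\Delta=9\lambda/R^2$.

Put $\mu_{ij}(w)=\langle e_j+e_{ij},w\rangle$. The first two terms of $x_{i,s}$ sum to zero over each group, so

$$P(w)-P^*\ge P(w)-P(0)\ge\frac1{n\sqrt q}\sum_{i,j}|\mu_{ij}(w)|. \tag{1}$$

The idea is that the coordinate $e_{ij}$ forces examples $i$ and $j$ to use opposite signs for each other, and the term $e_i$ decides which sign goes where. As a result, $e_j$ is pushed down for half a pass and up for the other half. Example $i$ sees the same displacement in $e_j$ as example $j$ sees in $e_i$. The coordinate $e_{ij}$ can therefore offset both, and the oscillation is not damped.

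### 1.3. A Slow Linear SVM

Let $n$ be even, and let $s_i=\pm1$ sum to zero. Example $i$ has a single wrong label, with $x_i=s_ie_0+e_i$ and normalized cost $1/(2n)$. With $R'=R/\sqrt2$, the original cost is $R^2/(4\lambda n)$. Here $w^*=\frac1{2n}\sum_{i\ge1}e_i$, and

$$P(w^*+z)-P^*=\tfrac12\|z\|^2+\frac1{2n}\sum_{i=1}^n|z_0+s_iz_i|. \tag{2}$$

## 2. Bounds for Cyclic Training

Let $\mathcal E$ be the excess training error of $\bar w=\frac1T\sum_tw^{t-1}$ in the original units, and put

$$\Upsilon=\frac{R^2\log(2m)}{\lambda m}.$$

**Theorem 2.1** *The following hold for every admissible rule.*

1. **Any Order:** *Always $\mathcal E\le C\Upsilon$.*
2. **Many Labels:** *Let $C\le q\le n$ and $\lambda\ge R^2/n$. There is a training set with 0/1 loss, at most $2^q$ labels and at most $nq$ features such that, for every order and every $m\ge q^2$,*
$$\mathcal E\ge c\,\frac qn\,\Upsilon.$$
3. **Subexponentially Many Labels:** *For every training set and a uniformly random order,*
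$$\mathbb E\,\mathcal E\le C\Big(\frac{\log(nK)}n\Big)^{1/8}\Upsilon.$$
4. **Few Labels:** *For every training set and a uniformly random order,*
$$\mathbb E\,\mathcal E\le(K\log T)^C\,\frac{\Upsilon}{\sqrt n}.$$
*If $n\ge C$ is even, $\lambda\ge R^2/(4n)$ and $m\ge n^2$, the binary problem of Section 1.3 has $\mathbb E\,\mathcal E\ge c\Upsilon/\sqrt n$.*

The first consequence is that the empirical error bound of [1, Theorem 2.1.3] is too small by a factor of order $n$. To see this, take $q=n$ and $\lambda=4R^2$. Neither more samples per update nor a better fixed order repairs it. The proof in [1] applies Jensen's inequality to functions that change with $t$; Lemma 2.4 supplies the missing term.

The second consequence is a threshold. As $n\to\infty$ with $m\ge n^2$ and $\lambda\ge R^2/n$, the worst-case expected error after one shuffle is $o(\Upsilon)$ **if and only if** $\log K=o(n)$. In this regime structured SVMs can be slower than linear SVMs by a factor $\sqrt n$, up to logarithms. We do not determine the exact rate for intermediate $K$.

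**Earlier work.** The dual analysis of online learning is from [2], and bounds like Part 1 go back to [4]. For general nonsmooth strongly convex sums, Liu and Zhou [5] prove last-iterate rates $\tilde O(1/\sqrt{mn}+1/n)$ with one shuffle and $\tilde O(1/(m\sqrt n))$ with reshuffling. They record $\Omega(1/(mn))$ as the known lower bound. These bounds leave open whether one shuffle helps at all when $m\ge n$.

Koren et al. [6] prove a one-pass lower bound $\Omega(1/\sqrt n)$. Their multi-pass construction, for convex losses and constant steps, produces an error of at most order $\sqrt n$ step sizes. Part 2 produces order $n$ step sizes. For linear predictors, Shamir [7] treats one pass and Cai et al. [8] give data-dependent bounds.

Hard instances that look the same in every order are known for cyclic coordinate descent [9], and the Gram matrix in Section 1.3 is of that type. Comparing a run with an order-dependent periodic sequence is an idea from the smooth analysis in [10].

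**Proof of Theorem 2.1** Lemma 2.5 gives Part 2; for even $q$, use $q-1$. Lemma 2.8 gives the lower bound in Part 4.

For the upper bounds apply Lemma 2.4. Its middle term is $O(B\sqrt n)$ when $\|\theta_t\|\le B\sqrt t$, either surely or in expectation. Its last sum has $O(\log(2m))$ terms.

- For Part 1, Lemma 2.3 gives $B=C\sqrt n$, and $\operatorname{osc}(u^k)\le2n$ always.
- For Part 3, Lemma 2.3 gives $B=Cn^{1/4}$, and Lemma 2.6 bounds the oscillation.
- For Part 4, Lemma 2.7 bounds both quantities. ∎

### 2.1. Basic Inequalities

A *reference run* is any sequence $\Theta'_t=\Theta'_{t-1}+A_{i_t}^\top\alpha'_t+b_t$ with probability vectors $\alpha'_t$. We take $b_t=0$ unless stated otherwise. Write $g'_t=t\Delta_{i_t}-A_{i_t}\Theta'_t$ and $d_t=\Theta_t-\Theta'_t$.

**Lemma 2.2** *We have $\Gamma(\alpha_t,g_t)\le5\max\|x_{iY}\|^2$. For every reference run,*
$$\|d_t\|^2-\|d_{t-1}\|^2+2\Gamma(\alpha'_t,g_t)+2\Gamma(\alpha_t,g'_t)\le C+2\Gamma(\alpha'_t,g'_t)-2\langle d_t,b_t\rangle. \tag{3}$$

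**Proof** By scaling, assume $\|x_{iY}\|\le1$, so that $\|w^t\|\le1$. Put $i=i_t$ and
$$g^-=t\Delta_i-A_i\Theta_{t-1}=t(\Delta_i-A_iw^{t-1})+A_iw^{t-1}.$$
The subgradient step has gap at most 2 against $g^-$. Up to a constant, $tD_t=\langle\alpha_t,g^-\rangle-\frac12\|A_i^\top\alpha_t\|^2$, so admissibility gives $\Gamma(\alpha_t,g^-)\le5/2$. The first claim follows from $\|g_t-g^-\|_\infty\le1$.

For (3), combine
$$\|d_t\|^2-\|d_{t-1}\|^2\le2\langle d_t,d_t-d_{t-1}\rangle=-2\langle\alpha_t-\alpha'_t,g_t-g'_t\rangle-2\langle d_t,b_t\rangle$$
with $\langle\alpha-\alpha',g-g'\rangle=\Gamma(\alpha',g)+\Gamma(\alpha,g')-\Gamma(\alpha,g)-\Gamma(\alpha',g')$. ∎

Let $g_i^*=\Delta_i-A_iw^*$, so $g_t=tg^*_i-A_i\theta_t$ for $i=i_t$. For any probability vector $\alpha'$, the inequality $\langle\alpha'-\alpha_t,g_t\rangle\le5$ gives
$$\tfrac12(\|\theta_t\|^2-\|\theta_{t-1}\|^2)+t\Gamma(\alpha_t,g_i^*)\le5+t\Gamma(\alpha',g_i^*)+\langle A_i^\top\alpha'-w^*,\theta_t\rangle. \tag{4}$$

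By optimality of $w^*$, there are $\alpha_i^*$ with $\Gamma(\alpha_i^*,g_i^*)=0$ such that the vectors $\xi_i=A_i^\top\alpha_i^*-w^*$ sum to zero. Put $\Sigma_t=\sum_{s\le t}\xi_{i_s}$ and $\Xi=1+\max_t\|\Sigma_t\|\le3n$.

**Lemma 2.3** *For every order,*
$$\tfrac12\|\theta_t\|^2+\sum_{s\le t}s\,\Gamma(\alpha_s,g^*_{i_s})\le5\Xi t.$$
*For a random order, $\mathbb E\,\Xi^2\le Cn$, and $\mathbb E\|\theta_t\|^2\le100t$ for $t\le n$.*

**Proof** Sum (4) with $\alpha'=\alpha^*_{i_t}$. Summation by parts and $\|\theta_s-\theta_{s-1}\|\le2$ give the first claim.

For a random order, $\Sigma_r/(n-r)$ is a martingale and $\mathbb E\|\Sigma_r\|^2\le4\min(r,n-r)$. Doob's inequality for $r\le n/2$, applied to the order and to its reversal, bounds $\mathbb E\,\Xi^2$.

In the first pass, (4) gives $\|\theta_t\|^2-\|\theta_{t-1}\|^2\le18+2\langle\xi_{i_t},\theta_{t-1}\rangle$. The conditional mean of $\xi_{i_t}$ given the past has $L_2$ norm at most $2/\sqrt{n-t+1}$. Hence $M=\max_{s\le t}\mathbb E\|\theta_s\|^2$ satisfies $M\le18t+8\sqrt{Mt}$. ∎

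For $k=1,2,4,\dots$ with $k<m$, let $J_k=\{k,\dots,\min(2k,m)-1\}$. Define
$$u^k_r=\sum_{j\in J_k}\frac{\theta_{jn+r}}j\quad(0\le r\le n),\qquad \operatorname{osc}(u)=\frac1n\sum_{r=1}^n\|A_{\pi(r)}(u_r-\bar u)\|_\infty,$$
where $\bar u$ is the mean of $u_1,\dots,u_n$. Since $\sum_{j\in J_k}1/j\le1$, the increments of $u^k$ have norm at most 2.

Let $\hat w=\frac1T\sum_tw^t$, and note that $|P(\hat w)-P(\bar w)|\le C/T$.

**Lemma 2.4** *For every order,*
$$T(P(\bar w)-P^*)\le C\log T+C\sum_{t\le T}\min\Big(\frac1t,\frac n{t^2}\Big)\|\theta_t\|+\sum_k\operatorname{osc}(u^k).$$

**Proof** Let $\hat w_r=\frac1m\sum_jw^{jn+r}$. Convexity gives
$$P(\hat w)\le\frac1T\sum_tf_{i_t}(w^t)+\operatorname{osc}\big((\hat w_r)_r\big).$$

The function $\hat f_t(w)=\frac12\|w\|^2+\langle\alpha_t,\Delta_{i_t}-A_{i_t}w\rangle$ lies below $f_{i_t}$, and is within $5/t$ of it at $w^t$. Since $w^t$ minimizes $\hat f_1+\dots+\hat f_t$, induction gives $\sum_t\hat f_t(w^t)\le\min_w\sum_t\hat f_t(w)\le TP^*$.

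Finally, $T(\hat w_r-w^*)$ differs from $\sum_ku_r^k$ by at most $n\|\theta_r\|/r+\sum_{j\ge1}\|\theta_{jn+r}\|/j^2$. Average this over $r$. ∎

### 2.2. The Lower Bound for Many Labels

**Lemma 2.5** *In Section 1.2, let $q\ge C$, $\Delta\ge9/n$ and $m\ge q^2$. Then $P(\bar w)-P^*\ge cq\log m/T$ for every order.*

**Proof** Identify each group with $\mathbb Z_q$ in order of visit. For a pair $(i,j)$ in a group, write $r=(i-j)\bmod q$. Examples with zero features use a label of largest cost in both reference runs below, and contribute nothing.

Put $q'=\lfloor q/4\rfloor$ and define the linear functional
$$\Phi(w)=\sum_{q'<r\le2q'}\mu_{ij}(w)-\sum_{1\le r\le q'}\mu_{ij}(w),$$
summing over all groups. The coordinates $e_j$ cancel, so $\Phi$ involves only pair coordinates and has norm at most $\sqrt{nq}$.

*First reference run.* Start at zero and let $\alpha'_t$ be uniform on the wrong labels. Pair coordinates stay at zero and the others stay in $[-1,1]$. Thus $\Gamma(\alpha'_t,g'_t)\le6\sqrt q$, while $\Gamma(\alpha'_t,g_t)\ge q^{-1/2}\sum_j|\mu_{i_tj}(\Theta_t)|$. Summing (3) gives
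$$|\Phi(\Theta_t)|\le Cq^{3/4}\sqrt{nt},\qquad \sum_{s\le t}\sum_j|\mu_{i_sj}(\Theta_s)|\le Cqt. \tag{5}$$

*Second reference run.* From now on primes refer to this run. Example $i$ always chooses the label $s'$ with $s'_j=1$ if $r<q/2$ and $s'_j=-1$ otherwise. The following states form a periodic orbit of these updates.

- Just after the visit to $i$, coordinate $e_j$ equals $\frac12-\frac rq-\frac{\min(r,q-1-r)}{\sqrt q}$.
- For $1\le r<q/2$, coordinate $e_{ij}$ equals $r/\sqrt q$ after the visit to $i$ and $(r+1)/\sqrt q$ after the visit to $j$.

We start on this orbit, so $\|d_0\|^2\le Cnq^2$. Just after the visit to $i$,
$$\mu_{ij}(\Theta'_t)=\frac12-\frac rq+\frac2{\sqrt q}\mathbf 1[r>q/2]. \tag{6}$$

The sign of (6) differs from $s'_j$ only when its size is at most $2/\sqrt q$. So the entry of $g'_t$ at $s'$ is within 4 of the largest entry among wrong labels. By cyclic symmetry $\|\Theta'_t\|$ is constant, so this entry equals $t\Delta-\frac12\|x_{i,s'}\|^2\ge t\Delta-5$. The true label has entry zero. Hence $\Gamma(\alpha'_t,g'_t)\le5$, and (3) gives
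$$\sum_{s\le t}\Gamma(\alpha_s,g'_s)\le C(nq^2+t). \tag{7}$$
At least $n/2$ examples lie in groups. Therefore, for large $q$ and all $t$,
$$\Phi(\Theta'_t)\ge\frac n2\cdot\frac{q'(q'-1)}{\sqrt q}\ge\frac{nq^{3/2}}{40}.$$

*The algorithm follows this orbit.* Fix $\epsilon=1/1600$. For large $q$, all but $5\epsilon q$ indices $j$ in (6) satisfy $s'_j\mu_{ij}\ge\epsilon$. Flipping such a sign adds at least $2\epsilon/\sqrt q$ to the gap. Flipping any sign changes the feature vector by $4/\sqrt q$ in $\ell_1$. So every wrong label $Y$ satisfies
$$\|x_{iY}-x_{i,s'}\|_1\le20\epsilon\sqrt q+\frac2\epsilon\Gamma(\mathbf 1_Y,g'_t).$$
For $t\ge nq$ the true label satisfies this too, because $\|x_{i,s'}\|_1\le3\sqrt q$ and its gap is at least $9q-5$. Averaging with weights $\alpha_t$ gives, for $t\ge nq$,
$$\|d_t-d_{t-1}\|_1\le\sqrt q/80+C\,\Gamma(\alpha_t,g'_t).$$

Let $t$ lie in pass $k\ge k_0=\lceil q^{3/2}\rceil$. Compare each $\mu_{ij}(d_t)$ with its value just after the visit to $i$ in that pass. Each coordinate occurs in at most $q$ terms of $\Phi$, and (6) is at most 1 in size. Hence
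$$|\Phi(d_t)|\le\sum_{s\in\text{pass }k}\Big(\sum_j|\mu_{i_sj}(\Theta_s)|+q+q\|d_s-d_{s-1}\|_1\Big).$$
By (5) and (7), it follows that $\Phi(\Theta_t)\ge nq^{3/2}/80-Z_k$, where $Z_k\ge0$ and $\sum_{j=k_0}^kZ_j\le C(nq^3+knq)$.

Divide by $t$ and sum by parts, using the first bound of (5) for $t\le k_0n$:
$$T\Phi(\hat w)\ge\frac{nq^{3/2}}{80}\log\frac m{k_0}-C\big(nq^{3/2}+nq\log m\big).$$
For $m\ge q^2$ and large $q$, this is at least $cnq^{3/2}\log m$. Now apply (1). ∎

### 2.3. The Upper Bound for Subexponentially Many Labels

We use two standard facts.

- *Dual Sudakov inequality* [11, Section 3.3]. For any seminorm $|\cdot|$, a Euclidean ball of radius $\rho$ has a $\delta$-net of log-size at most $C(\rho\,\mathbb E|\mathbf g|/\delta)^2$, where $\mathbf g$ is standard Gaussian.
- *Maurey's inequality* [12]. If a function $W$ of a uniform permutation of $[n]$ changes by at most $b$ under any transposition, then $\Pr(|W-\mathbb EW|>s)\le2e^{-cs^2/(nb^2)}$.

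**Lemma 2.6** *Let $\kappa=\log(nK)$. For a random order, $\mathbb E\operatorname{osc}(u^k)\le Cn^{7/8}\kappa^{1/8}$.*

**Proof** Write $u=u^k$, $v_r=u_r-u_0$ and $\eta=\sum_{j\in J_k}1/j$. Lemma 2.3 and summation by parts give
$$\|u_0\|\le C\sqrt{\Xi kn},\qquad \|v_n\|\le C\sqrt{\Xi n/k}. \tag{8}$$
The event $\Xi>n^{3/4}$ has probability $O(n^{-1/2})$ and contributes $O(\sqrt n)$. We work on its complement.

Let $\mathcal B$ be the set of tuples $G_i=\eta(A_i^\top\alpha'_i-w^*)$, for probability vectors $\alpha'_i$, such that
$$\Big\|\sum_iG_i\Big\|\le\frac{C_1n^{7/8}}{\sqrt k},\qquad \eta\sum_i\Gamma(\alpha'_i,g_i^*)\le\frac{C_1n^{3/4}}k.$$
This set is nonempty and does not depend on $\pi$. For a large constant $C_1$, Lemma 2.3 and (8) show that it contains the run's own increments $G_{\pi(r)}=v_r-v_{r-1}$.

Define
$$W_\pi(v)=\sup_{G\in\mathcal B}\Big(-\sum_{r=1}^n\langle G_{\pi(r)},v_r\rangle\Big).$$
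Multiply (4) by $\eta/j$ in pass $j$ and sum over $j\in J_k$. For every $G\in\mathcal B$ this gives
$$-\sum_r\langle G_{\pi(r)},u_r\rangle\le5n+2C_1n^{7/4}+\frac{\|\theta_{kn}\|^2}{2k}.$$
With (8), we obtain $W_\pi(v)\le Cn^{7/4}$.

Next we show that cyclically shifting $v_1,\dots,v_n$ changes $W_\pi$ little. The increments of $v$ lie in a Euclidean ball of radius $2\sqrt n$. Use the seminorm $\max_{r,i,Y}|\langle x_{iY}-w^*,v_r\rangle|$. Its mean for Gaussian increments is at most $C\sqrt{n\kappa}$, and $W_\pi$ is $n$-Lipschitz for it. So there is a $\delta$-net of log-size $H\le Cn^2\kappa/\delta^2$.

For any shift of a net point, a transposition changes $W_\pi$ by at most $Cn$. Also, $\mathbb EW_\pi$ does not depend on the shift. By Maurey's inequality, the largest effect of a shift on $W_\pi$, over all paths in the ball, has expectation at most
$$C\big(n\delta+n\sqrt{n(H+\log n)}\big)\le Cn^{7/4}\kappa^{1/4},\qquad\text{for }\delta=n^{3/4}\kappa^{1/4}.$$

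Now test each shifted path against the run's own increments. Let $a(s)=\sum_{r=1}^n\langle v_r,v_{r+s}\rangle$, with indices cyclic in $1,\dots,n$. Replacing $v_0$ by $v_n$ costs at most $2n\|v_n\|$, whose mean is $O(n^{7/4})$ by (8). We obtain
$$a(s+1)-a(s)\le Z\quad\text{for all }s,\qquad \mathbb EZ\le Cn^{7/4}\kappa^{1/4}.$$
Since $a$ is periodic, $a(0)-a(s)\le nZ$. Averaging over $s$ gives $\sum_r\|v_r-\bar v\|^2\le nZ$. Hence $\operatorname{osc}(u)\le\sqrt Z$. ∎

### 2.4. Matching Bounds for Few Labels

Put $L=K\log T$, and let $\lesssim$ hide a factor $L^{O(1)}$. Generate $\pi$ by sorting independent uniform positions $p_1,\dots,p_n\in[0,1)$.

**Lemma 2.7** *For a random order, $\mathbb E\|\theta_t\|^2\lesssim t$ and $\mathbb E\operatorname{osc}(u^k)\lesssim\sqrt n$.*

**Proof** Put $S=kn$ and consider the times $S\le t\le\min(2S,T)$. We use the reference run of Lemma 3.1. Its failure event is negligible because $\|\theta_t\|\le2T$.

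*Distance.* Take $\zeta=0$. Summing (3) and solving the resulting quadratic inequality gives
$$\max_t\|d_t\|\le\|d_S\|+\Big(CS+2\sum_t\Gamma(\alpha'_{i_t},g'_t)\Big)^{1/2}+2k\|b\|.$$
Also $\theta_t=d_t+t(w^\circ-w^*)+y+\phi(p_{i_t})$. Therefore
$$\big(\mathbb E\max_t\|\theta_t\|^2\big)^{1/2}\le\big(\mathbb E\|\theta_S\|^2\big)^{1/2}+L^{O(1)}\sqrt S.$$
Start from Lemma 2.3 and iterate over $S=n,2n,4n,\dots$. This gives $\mathbb E\max_t\|\theta_t\|^2\lesssim S$ on each range.

*Oscillation in a fixed direction.* Now take a general $\zeta$, so that (3) bounds $\langle\zeta_{i_t},d_t\rangle$ from above. Divide (3) by $j$ in pass $j$ and sum over $J_k$:
$$2\sum_t\frac{\langle\zeta_{i_t},d_t\rangle}j\le\frac1k\Big(\|d_S\|^2+CS+2\sum_t\Gamma(\alpha'_{i_t},g'_t)+2k\|b\|\max_t\|d_t\|\Big).$$
By the distance bound and Lemma 3.1, the right side has mean $\lesssim n$.

Since $\sum_i\zeta_i=0$, replacing $d_t$ by $\theta_t$ changes the unweighted sum over one pass by
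$$\Big\langle\sum_rr\zeta_{\pi(r)},\,w^\circ-w^*\Big\rangle+\sum_i\langle\zeta_i,\phi(p_i)\rangle.$$
This has mean absolute value $\lesssim n$, because $\mathbb E\|\sum_rr\zeta_{\pi(r)}\|\le2n^{3/2}$. Writing $u=u^k$, we get
$$\mathbb E\Big(\sum_r\langle\zeta_{\pi(r)},u_r\rangle\Big)_+\lesssim n.$$

Choose $\zeta_i=(\varepsilon_i-\bar\varepsilon)x$, where $x$ is fixed, $\|x\|\le1$, and the $\varepsilon_i$ are random signs independent of the run. Symmetry and Khintchine's inequality give $\mathbb E(\sum_r\langle x,u_r-\bar u\rangle^2)^{1/2}\lesssim n$. Thus
$$\mathbb E\,\frac1n\sum_r|\langle x,u_r-\bar u\rangle|\lesssim\sqrt n. \tag{9}$$

*Oscillation in the visited directions.* There is a step function $U$ with $U(p_{\pi(r)})=u_r-\bar u$ whose supremum norm and total variation are at most $2n$. For fixed vectors $\|z_i\|\le1$, symmetrization and contraction [11, Lemma 6.3, Theorem 4.12] over all such functions give
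$$\mathbb E\sup_U\Big|\sum_i\Big(|\langle z_i,U(p_i)\rangle|-\int|\langle z_i,U\rangle|\Big)\Big|\le4\,\mathbb E\sup_U\Big|\sum_i\varepsilon_i\langle z_i,U(p_i)\rangle\Big|\le Cn^{3/2}.$$
The last step is summation by parts followed by Doob's inequality.

Taking all $z_i$ equal to $x$ turns (9) into $\mathbb E\int|\langle x,U\rangle|\lesssim\sqrt n$. Taking $z_i=x_{iY}$ and summing over the $K$ values of $Y$ then bounds $\mathbb E\operatorname{osc}(u)$. ∎

**Lemma 2.8** *In Section 1.3, with a random order, $n\ge C$ and $m\ge n^2$, we have $\mathbb EP(\bar w)-P^*\ge c\sqrt n\log m/T$.*

**Proof** Number the examples in order of visit and put $U_i=\frac12\sum_{l\le i}s_l$. Use the reference run that starts at $-\sum_is_iU_ie_i$ and always chooses $\alpha'=(\frac12,\frac12)$. It has $\|g'_t\|_\infty\le\frac12$, so (3) gives
$$\mathbb E\|\theta_t\|^2+\mathbb E\sum_{s\le t}|\langle x_{i_s},\theta_s\rangle|\le C(n^2+t). \tag{10}$$

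Let $c_i=-1$ for $i\le n/2$ and $c_i=1$ otherwise, and put $\Phi(z)=\sum_ic_is_iz_i$. By (2), $P(w^*+z)-P^*\ge|\Phi(z)|/(2n)$.

Each coordinate $i\ge1$ of $\theta_t$ varies by at most 1 within a pass. Coordinate 0 satisfies
$$\theta_{jn+i,0}=\theta_{jn,0}+U_i+\sum_{l=1}^is_l(\theta_{(j+1)n,l}-\theta_{jn,l}).$$
Hence, for $t$ in pass $j$,
$$\Phi(\theta_t)=-\sum_ic_iU_i-\langle a,\theta_{(j+1)n}-\theta_{jn}\rangle+O\Big(n+\sum_{s\in\text{pass }j}|\langle x_{i_s},\theta_s\rangle|\Big),$$
where $a$ does not depend on $j$ and $\|a\|\le n^{3/2}$.

The first term is a linear statistic of the shuffled signs, with coefficients $O(n)$ and variance of order $n^3$. By the central limit theorem for sampling without replacement, its mean absolute value is at least $cn^{3/2}$.

Divide by $t$ and sum over $t>n^2$. By (10) and summation by parts, the other two terms contribute $O(n^{3/2}+n\log m)$ in mean absolute value.

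For $t\le n^2$, (10) and Lemma 2.7, applied to the first $n$ passes, give $\mathbb E\|\theta_t\|\le\min(Cn,(\log n)^C\sqrt t)$. These times contribute $O(n^{3/2}\log\log n)$. Altogether,
$$T\,\mathbb E|\Phi(\hat w-w^*)|\ge cn^{3/2}\log(m/n)-C\big(n^{3/2}\log\log n+n\log m\big).$$
For $m\ge n^2$ and large $n$, this is at least $cn^{3/2}\log m$. ∎

## 3. A Reference Run for Few Labels

This section constructs the reference run used in Lemma 2.7. We begin with an interior dual point and correct it repeatedly. Each round damps the fluctuations left by the previous one, using only examples not involved in creating them. The choice of barrier weights by a fixed point is modeled on Lewis weights, as used in [13]. The moment argument follows the method of [14].

Let $\sigma(p)=\frac12-\{p\}$, where $\{p\}$ is the fractional part.

**Lemma 3.1** *Let $1\le k<m$ and $S=kn$. Let $\zeta_1,\dots,\zeta_n$ be fixed vectors of norm at most 2 that sum to zero. There are a fixed $w^\circ$, random $y$ and $\alpha'_i$, and an event $\mathcal G$ of probability at least $1-T^{-3}$ with the following properties. Put*
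$$v_j=A_j^\top\alpha'_j-w^\circ+\zeta_j,\quad b=\sum_jv_j,\quad \phi(p)=\sum_jv_j\sigma(p-p_j),\quad \Theta'_t=tw^\circ+y+\phi(p_{i_t}).$$

*(a) $S^2\|w^\circ-w^*\|^2+\mathbb E\|y\|^2+k^2\mathbb E\|b\|^2\lesssim S$ and $\mathbb E|\sum_i\langle\zeta_i,\phi(p_i)\rangle|\lesssim n$.*

*(b) On $\mathcal G$, each $\alpha'_i$ is a probability vector and $\sup_p\|\phi(p)\|\lesssim\sqrt n$.*

*(c) $\mathbb E\,\mathbf 1_{\mathcal G}\sum_{S<t\le2S}\Gamma(\alpha'_{i_t},g'_t)\lesssim S$.*

The function $\phi$ jumps by $v_j$ at $p_j$ and has slope $-b$ elsewhere. So on $\mathcal G$, the sequence $\Theta'$ is a reference run with $b_t=\zeta_{i_t}-\ell_tb$. Here $\ell_t\ge0$ is the arc length between consecutive positions, and these lengths sum to 1 over each pass.

**Proof** Let $\Lambda=L^{C_0}$, with $C_0$ chosen in Step 4. Exponents written $O(\cdot)$ in Steps 1–4 do not depend on $C_0$. Put
$$\delta_l=\Lambda^{-(3/2)^l},\qquad \tau_l=\delta_0\cdots\delta_{l-1}=\Lambda^2\delta_l^2.$$
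Let $D$ be the least integer with $\tau_D\le n^{-2}$, so $D\le L^{O(1)}$. The index $a=(i,Y)$ ranges over example–label pairs, and $A$ stacks the matrices $A_i$.

**Step 1: The interior point.** Given weights $\nu_a\ge1$ with $\sum_a\nu_a\le nK+32nD$, let $\bar\alpha$ maximize
$$\sum_i\langle\alpha_i,\Delta_i\rangle-\frac{\|A^\top\alpha\|^2}{2n}+\frac\Lambda S\sum_a\nu_a\log\alpha_a$$
over the product of simplices. Put $w^\circ=A^\top\bar\alpha/n$. The optimality conditions read
$$S(\Delta_a-\langle x_a,w^\circ\rangle)=\text{const}_i-\Lambda\nu_a/\bar\alpha_a. \tag{11}$$
The duality gap is therefore at most $\Lambda\sum_a\nu_a/(nS)$, and this bounds $\frac12\|w^\circ-w^*\|^2$.

Put $\omega_a=\bar\alpha_a^2/\nu_a$ and
$$\|\beta\|_*^2=\sum_a\beta_a^2/\omega_a+k\|A^\top\beta\|^2.$$
For $U\subseteq[n]$, let $\mathcal V^U$ be the space of vectors $\beta$ that sum to zero within each example and vanish on the examples in $U$. Define $M^U\chi\in\mathcal V^U$ by
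$$\langle M^U\chi,\beta\rangle_*=\langle\chi,\beta\rangle\quad\text{for all }\beta\in\mathcal V^U,$$
and write $M=M^\emptyset$. In coordinates orthonormal for $\|\cdot\|_*$, these maps are nested orthogonal projections. Hence
$$\|M^U\chi\|_*^2=\langle\chi,M^U\chi\rangle,\quad 0\preceq M^U\preceq M\preceq\operatorname{diag}(\omega)\preceq I,\quad \operatorname{rank}(M-M^U)\le K|U|. \tag{12}$$
We write $M_{\cdot i}$ for the columns belonging to example $i$, and $M_{ii}$ for the diagonal block.

For $h>0$, let $\sigma_h(p)=e^{-h\{p\}}/(1-e^{-h})-1/h$, and let $\sigma_0=\sigma$. This function has mean zero and $|\sigma_h|\le1$. Its nonzero Fourier coefficients are $1/(h+2\pi\mathrm ij)$, which gives
$$h\int_0^1\sigma_h^2\le\tfrac12,\qquad \sigma_h+h\,\sigma*\sigma_h=\sigma. \tag{13}$$
The same holds when $h$ is a positive semidefinite matrix.

**Step 2: The corrections.** We define a forest of *nodes*. Each node $c$ has a set $U_c$ of examples, an *actor* $j_c\in U_c$, a fixed vector $x_c$ of norm at most 1, and a random scalar $\gamma_c$.

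There is one root for each example $j$. It has depth 0, with $U_c=\{j\}$, $j_c=j$, $\gamma_c=4$ and $x_c=(A_j^\top\bar\alpha_j-w^\circ+\zeta_j)/4$.

For a node of depth $l<D$, put $H_c=\delta_l\sum_iA_i^\top M^{U_c}_{ii}A_i$. At depth $D$, put $H_c=0$. With $\mathbb E_j$ denoting integration over $p_j$, define
$$\phi_c(p)=(I-\mathbb E_{j_c})\big[\gamma_c\,\sigma_{H_c}(p-p_{j_c})\big]x_c.$$

A node $c$ of depth $l<D$ has two kinds of successors, both of depth $l+1$.

- For each $i\notin U_c$ and $a=(j,Y)$ with $j\notin U_c$, there is a *child* node $c'$. It has $U_{c'}=U_c\cup\{i,j\}$, actor $j$, vector $x_a$, and
$$\gamma_{c'}=-\delta_l\big(M^{U_c}_{\cdot i}A_i\phi_c(p_i)\big)_a.$$
- For each $i\notin U_c$ and every $a$, there is a *readout* $c'$ with
$$\gamma_{c'}=\big(M_{\cdot i}A_i\phi_c(p_i)\big)_a.$$
Readouts are not nodes and have no successors.

In both cases we say that $c'$ *ends in* $a$. Let $\beta_a$ and $\rho_a$ be the sums of $\gamma_{c'}$ over the children and the readouts, respectively, that end in $a$. Set
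$$\alpha'=\bar\alpha+\beta,\qquad y=-kA^\top\rho.$$
Then $\beta\in\mathcal V^\emptyset$ and $b=A^\top\beta$.

We claim that
$$\phi=\sum_{\text{nodes }c}\phi_c. \tag{14}$$
Define $\psi_c$ like $\phi_c$, with $\sigma$ in place of $\sigma_{H_c}$. A root contributes $\psi_c$ to $\phi$. A child $c'$ contributes $\psi_{c'}$ plus the mean of its contribution over its actor's position. That mean vanishes unless $j=i$. Summed over the children of $c$, these means equal $-H_c\,\sigma*\phi_c$, which is $\phi_c-\psi_c$ by (13). The sum telescopes, and $\phi_c=\psi_c$ at depth $D$. This proves (14).

Call a random variable *canonical on $U$* if it depends only on $(p_j)_{j\in U}$ and has mean zero in each of these variables. Variables that are canonical on different sets are orthogonal. By induction, $\phi_c(p)$ is canonical on $U_c$. For $i\notin U_c$, the variable $\phi_c(p_i)$ is canonical on $U_c\cup\{i\}$. At depth $l$, at most $L^{O(l+1)}$ nodes $c$, or pairs $(c,i)$, share the same set.

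**Step 3: Choosing the weights.** Each successor has the form
$$\gamma_{c'}=(I-\mathbb E_{j_c})\big[\gamma_c\,z_{c'}(p_i-p_{j_c})\big]$$
for a deterministic function $z_{c'}$. Define $V_c=16$ at the roots and $V_{c'}=V_c\int z_{c'}^2$. By (12) and (13), a node $c$ of depth $l<D$ satisfies
$$\sum_{\text{children}}\frac{V_{c'}}{\omega_a}\le\delta_lV_c,\qquad \sum_{\text{readouts}}\frac{V_{c'}}{\omega_a}\le\Big(\frac1{2\delta_l}+K^2|U_c|\Big)V_c\le\frac{V_c}{\delta_l}. \tag{15}$$
For readouts we used $\operatorname{tr}(M-M^{U})\le K|U|$, $\|A_i\|^2\le K$, and a large $C_0$.

For $1\le l\le D$, call the set of children of depth $l$ a *generation* of *size* $\tau=\tau_l\le\delta_{l-1}$. Call the set of readouts of depth $l$ a generation of size $\tau=\tau_{l-1}/\delta_{l-1}=\Lambda^2\delta_{l-1}$. Iterating (15) shows that $\sum V_c/\omega_a\le16n\tau$ in each generation.

Consequently the map
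$$\nu_a\mapsto1+\sum_{\text{generations}}\ \frac1{\tau\omega_a}\sum_{c\text{ ends in }a}V_c$$
sends the compact convex set of allowed weights into itself. It is continuous, because $\bar\alpha$ is positive and continuous in $\nu$. Take a fixed point by Brouwer's theorem. Then, in each generation,
$$\sum_{c\text{ ends in }a}V_c\le\tau\bar\alpha_a^2. \tag{16}$$

**Step 4: Tail bounds.** Let $N$ be an even integer of order $\log(KT)$, with a large enough constant. For $W\subseteq[n]$ with $|W|\le N(2D+1)$, put $\hat V_c=\operatorname{ess\,sup}\mathbb E[\gamma_c^2\mid p_W]$. We show that, in each generation of depth $l$,
$$\sum_{c\text{ ends in }a}\hat V_c\le L^{O(l)}\tau\bar\alpha_a^2. \tag{17}$$

*Suppose first that no proper ancestor of $c'$ has its actor in $W$.* Then $\hat V_{c'}\le V_{c'}$. We prove this by induction on depth, for sets $W$ of any size. Let $c$ be the parent. We may add $i$ to $W$, since $i\notin U_c$. Because $j_c\notin W$, dropping $I-\mathbb E_{j_c}$ can only increase the conditional second moment. By induction, $\mathbb E[\gamma_c^2\mid p_{W\cup\{j_c\}}]\le V_c$. Integrating over $p_{j_c}$ gives $V_c\int z_{c'}^2$. So (16) covers these terms. In particular, $\mathbb E\gamma_c^2\le V_c$ always.

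*For the remaining terms* we use a cruder step. We have $\hat V_{c'}\le4\hat V_c\int z_{c'}^2$ if $i\notin W$, and $\hat V_{c'}\le4\hat V_c\sup z_{c'}^2$ if $i\in W$. For fixed $i$, Cauchy–Schwarz and (12) bound $\sum_a\sup z_{c'}^2/\omega_a$ by $K\delta_l^2$ for children and by $K$ for readouts. Thus (15) holds for $\hat V$ with an extra factor $L^{O(1)}$.

Group these terms by their first ancestor whose actor lies in $W$. By the first case and (16), such ancestors of depth $l_0$ have total $\hat V$ at most $16|W|\tau_{l_0}$. Iterating the cruder step, their descendants in our generation satisfy $\sum\hat V_c/\omega_a\le L^{O(l)}\tau$. Since $\omega_a\le\bar\alpha_a^2$, this proves (17).

For Hilbert-valued $F_U$ canonical on sets of size at most $s$, we have
$$\Big\|\sum_UF_U\Big\|_{L_N}\le(2\sqrt N)^s\Big\|\Big(\sum_U\|F_U\|^2\Big)^{1/2}\Big\|_{L_N}. \tag{18}$$
This is coordinatewise symmetrization followed by Bonami's inequality; see [15, Section 10.4].

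Expand $(\sum_c\gamma_c^2)^{N/2}$, where the sum runs over one generation and one ending $a$. Condition the last factor on the variables appearing in the others, apply (17), and repeat. Together with (18), this gives
$$\Big\|\sum_{c\text{ ends in }a}\gamma_c\Big\|_{L_N}\le L^{O(l)}\sqrt\tau\,\bar\alpha_a.$$

Choose $C_0$ so large that $\sum_{l\ge1}L^{O(l)}\sqrt{\delta_{l-1}}\le1/8$, for the exponents here and in the depth-by-depth sums below. Then
$$\|\beta_a\|_{L_N}\le\bar\alpha_a/8,\qquad \|\rho_a\|_{L_N}\le\Lambda\bar\alpha_a/8.$$
Since $\mathbb E[\|\phi_c(p)\|^2\mid p_W]\le4\hat V_c$, the same argument applied to (14) gives $\|\phi(p)\|_{L_N}\lesssim\sqrt n$ for each fixed $p$.

Let $\mathcal G$ be the event that all of the following hold:

- $|\beta_a|\le\bar\alpha_a/2$ and $|\rho_a|\le\Lambda\bar\alpha_a/2$ for every $a$;
- $\|\phi(r/n)\|\lesssim\sqrt n$ for every $r$;
- each interval $[r/n,(r+1)/n]$ contains $O(\log T)$ positions.

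Markov's inequality and a Chernoff bound give $\Pr(\mathcal G)\ge1-T^{-3}$. On $\mathcal G$ the $\alpha'_i$ are probability vectors, so $\|v_j\|\le4$ and $\|b\|\le4n$. This proves (b).

**Step 5: Second moments and gaps.** The calculation in (15) also bounds the squared $\|\cdot\|_*$ norms of the vectors attached to the pairs $(c,i)$. Orthogonality, applied one depth at a time, gives
$$\mathbb E\|\beta\|_*^2+\mathbb E\|\rho\|_*^2\lesssim n.$$
With Step 1, this proves the first claim of (a).

Let $\phi'_i$ be the sum of $\phi_c(p_i)$ over the nodes that have $i\in U_c$ or depth $D$. Given $p_i$, each term is canonical on $U_c\setminus\{i\}$, and its second moment is at most $4V_c$. Hence the contribution of depth $l<D$ to $\sum_i\mathbb E\|\phi'_i\|^2$ is at most $L^{O(l+1)}n\tau_l$. The contribution of depth $D$ is at most $L^{O(D)}n^2\tau_D\le L^{O(D)}n\sqrt{\tau_D}$. Minkowski's inequality gives
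$$\sum_i\mathbb E\|\phi'_i\|^2\lesssim n. \tag{19}$$

The remaining terms of $\sum_i\langle\zeta_i,\phi(p_i)\rangle$ are canonical on the sets $U_c\cup\{i\}$, so their sum has second moment $\lesssim n^2$. With (19), this completes (a).

Finally, put $\chi_i=A_i(\phi(p_i)-\phi'_i)$, so that $\rho=M\chi$. By the definitions of $M$ and $y$,
$$\chi_a+\langle x_a,y\rangle=\rho_a/\omega_a+\text{const}_i.$$
By (11), the entries of $g'_t$ are therefore, up to a common constant,
$$-\frac tS\,\frac{\Lambda\nu_a}{\bar\alpha_a}-\frac{\rho_a}{\omega_a}-\langle x_a,\phi'_i\rangle,\qquad i=i_t.$$
On $\mathcal G$, for $S<t\le2S$, the first two terms sum to a number in $[-\frac52\Lambda\nu_a/\bar\alpha_a,\,0]$. Also $\alpha'_a\le\frac32\bar\alpha_a$. Hence
$$\Gamma(\alpha'_i,g'_t)\le4\Lambda\sum_Y\nu_{iY}+2\|\phi'_i\|.$$
Summing over the $k$ passes and using (19) proves (c). ∎
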